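# On a Short Proof of the Limit-Cycle Bound for Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit cycles have been proposed as a measure of the structural stability of spiking neural networks (SNNs) with self-connections. Zhang et al. give the bound $H(n)=\Omega(n^2\ln n)$ for the maximum number $H(n)$ of limit cycles under self-connections of degree $n$. This is the rate that Christopher and Lloyd found for Hilbert's 16th problem. Known proofs of this rate, or of faster ones, rely on recursive constructions of vector fields, rank computations for Abelian integrals, or complex analysis. This work gives a proof that needs none of these. We fix one Hamiltonian system and perturb it by a polynomial in one variable, a sum of odd powers of Chebyshev polynomials with alternating coefficients. We show that (1) this yields $H(n)\ge \frac14 n^2(\log_2 n-4)$ for every $n\ge3$, without evaluating any integral, and (2) one extra factor in the vector field raises the leading term to $\frac12 n^2\log_2 n$.

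*Key words:* Spiking Neural Network, Self-connection Architecture, Limit Cycle, Hilbert Number, Chebyshev Polynomial

## 1. Introduction

Self-connections turn the linear integration operation of a spiking neural network (SNN) into a polynomial dynamical system. Zhang et al. [1] measure the structural stability of this system by $H(n)$, the maximum number of its limit cycles in degree $n$. Their paper contains theorems on several topics. We take as its main theorem the quantitative core of the stability analysis, namely [1, Theorem 5]:
$$H(n)=\Omega(n^2\ln n).$$

The argument in [1] follows the recursion of Christopher and Lloyd [2]. Each stage copies the existing cycles four times by a singular change of variables and then creates new cycles near the axes. Much larger lower bounds are now known [8, 9, 10], the largest being Lundberg's bound of order $n^4$. Our aim is a simpler proof of the theorem above, and we claim no new growth rate.

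The starting point is that every positive integer factors uniquely as $dp$, with $d$ a power of two and $p$ odd. To this integer we attach the polynomial $T_d(x)^p$ of degree $dp$, where $T_d$ is the Chebyshev polynomial. We add these polynomials to a perturbation one at a time. In a suitable order, the term $T_d^p$ reverses the direction of drift around about $dn/2$ centers at once. There are about $n/(2d)$ exponents $p$ for each $d$, so each of the roughly $\log_2 n$ values of $d$ contributes about $n^2/4$ limit cycles.

This work makes two contributions.

- **A Direct Proof of the Lower Bound.** We prove the theorem for every degree and every number $N\ge2$ of neurons, as stated in Theorem 1. The only tools are Green's formula and the classical first-order criterion for limit cycles, whose short proof we include.
- **The Leading Constant.** The same argument gives the leading term $\frac12n^2\log_2n$ that appears in the appendix of [1], as stated in Corollary 2. This also recovers a bound of Itenberg and Shustin [3] without their gluing method.

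Section 2 fixes notation. Section 3 recalls the model and earlier work. Section 4 presents the construction and compares it with known proofs, and Section 5 concludes. Complete proofs are in the appendix.

## 2. Notations

Write $[N]=\{1,\dots,N\}$. The relation $h=\Omega(g)$ means that $h(n)\ge cg(n)$ for some $c>0$ and all large $n$. A *limit cycle* is an isolated periodic orbit.

The Chebyshev polynomial $T_d$ is defined by $T_d(\cos\theta)=\cos d\theta$. We use three immediate consequences of the definition.

- **(T1)** $T_d$ has degree $d$ and has $d$ simple real zeros.
- **(T2)** $T_{jd}=T_j\circ T_d$.
- **(T3)** For even $j$, one has $T_j(X)=(-1)^{j/2}\cos(j\arcsin X)$ on $[-1,1]$. Hence $T_j$ is an even polynomial with $T_j(0)\neq0$. If $4\mid j$, it has a nondegenerate maximum at $0$.

## 3. Limit Cycles of Self-connection Architectures

**Integration Operation.** Fix $N\ge2$ neurons and a membrane time $\tau_m>0$. As in [1, Subsection 4.3], the membrane potentials obey
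$$\frac{\mathrm du_i}{\mathrm dt}=-\frac{u_i}{\tau_m}+\mathrm{Poly}_i(\boldsymbol u;n),\qquad i\in[N]. \tag{1}$$
Here $\mathrm{Poly}_i(\,\cdot\,;n)$ is a real polynomial of degree at most $n$ without constant term, whose coefficients are the self-connection weights of neuron $i$. Let $H(n)$ be the supremum, over all weights, of the number of limit cycles of Eq. (1).

**Reduction to the Plane.** It suffices to construct a planar polynomial field $(Z_1,Z_2)$ of degree $n$ with many limit cycles. Indeed, a closed orbit in the plane encloses an equilibrium, which we translate to the origin. We then set
$$\mathrm{Poly}_i=Z_i(u_1,u_2)+u_i/\tau_m\quad(i=1,2),\qquad \mathrm{Poly}_i=0\quad(i\ge3).$$
The potentials $u_3,\dots,u_N$ decay exponentially, so they vanish on every periodic orbit. The limit cycles of Eq. (1) are therefore exactly those of $(Z_1,Z_2)$. Rescaling $\boldsymbol u$ also places any finite set of these cycles below a given positive firing threshold, so that no reset occurs on them.

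**Earlier Lower Bounds.** Existing constructions fall into two groups. The first reaches the order $n^2\ln n$ and descends from Christopher and Lloyd [2]. Itenberg and Shustin [3], Li, Chan, and Chung [4], and Han and Li [5] refined the count. Han and Romanovski [6] obtained the order $n\ln n$ for generalized Liénard systems. Álvarez et al. [7] reached $n^2\ln n$ through canard cycles of such systems.

The second group goes beyond this order. Qin and Sun [8] obtained $\Omega(n^2\ln^2n)$ from a Chebyshev Hamiltonian, and Liu, Qin, and Sun [9] obtained $\Omega(n^{2.22})$. Lundberg [10] constructed single nests of $\Omega(n^3)$ and $\Omega(n^4)$ limit cycles by complex analysis.

## 4. Provable Lower Bound

### 4.1 One Hamiltonian and One Perturbation

The main result is the following explicit form of [1, Theorem 5].

**Theorem 1.** *For all $N\ge2$, $\tau_m>0$, and $n\ge3$,*
$$H(n)\ \ge\ \frac{n^2}{4}\,(\log_2n-4).$$
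*In particular, $H(n)=\Omega(n^2\ln n)$.*

As in [1], the cycles come from a small perturbation of a polynomial Hamiltonian system. Choose $k\ge1$ with $D=2^{k+1}\le n+1$, and call the numbers $d=1,2,4,\dots,2^{k-1}$ the *levels*. The system is
$$\dot x=P(y)-\epsilon F(x),\qquad \dot y=T_D'(x), \tag{2}$$
where
$$P(y)=(y-1)(y-2)\cdots(y-n),\qquad F(x)=\sum_{\text{levels }d}\ \sum_{\substack{p\ge1\text{ odd}\\ dp\le n}}c_{d,p}\,T_d(x)^p. \tag{3}$$
It has degree $n$ for every choice of the coefficients.

Appendix A contains the full proof, whose idea is as follows. For $\epsilon=0$, each zero of $T_d$ carries a column of $\lceil n/2\rceil$ centers. Near such a center, $X=T_d(x)$ is a coordinate, and the closed orbits are symmetric under $X\mapsto-X$. Terms of higher level are even in $X$, so they cause no first-order drift there. Among the terms $X^p$ of level $d$, the lowest power decides the drift on small orbits.

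We therefore add the terms by decreasing $d$, and within each level by decreasing $p$, with alternating signs. Each coefficient is taken small enough to keep the drifts already arranged. A limit cycle then lies between any two consecutive orbits of opposite drift.

**Concrete Example.** For $n=7$ and $D=8$, the perturbation has the form
$$F=-a_1T_2^3+a_2T_2-a_3x^7+a_4x^5-a_5x^3+a_6x,\qquad a_1\gg a_2\gg\dots\gg a_6>0.$$
The first two terms give one cycle around each of eight centers on the lines $x=\pm1/\sqrt2$. The last four give three cycles around each of four centers on the line $x=0$. This makes twenty limit cycles.

### 4.2 Leading Constant

Eq. (2) uses only the zeros of $P$ at which $P'>0$. Multiplying its second equation by $P'(y)$ makes every zero usable. If $D$ is about $n/\log_2n$, the degree of $P$ needs to drop only slightly, and the count nearly doubles.

**Corollary 2.** *For all $N\ge2$, $\tau_m>0$, and $n\ge16$,*
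$$H(n)\ \ge\ \frac{n^2}{2}\,(\log_2n-\log_2\log_2n-5).$$

Corollary 2 has the same leading term as the estimate in the appendix of [1] and the bounds of [3, 5, 7]. Its error term has the same order as that of [3, Theorem 2.1]. The proof is in Appendix B. We do not reproduce the lower-order terms in [1] or its sample values for small $n$, which are not part of the statement of its Theorem 5.

### 4.3 Discussions about the Proof

**Borrowed Ideas.** The source of the logarithm is due to Christopher and Lloyd [2]: a perturbation that factors through a fold leaves the centers on the fold available for later use. Our levels are their successive folds, written in closed form by (T2). Gaining the logarithm in one variable and repeating the result in many rows follows the Liénard approach of [6, 7]. Creating small cycles by alternating, rapidly decreasing coefficients is classical; see [11].

The closest non-recursive construction is that of Qin and Sun [8]. They also sort the centers of a Chebyshev Hamiltonian into layers, on which blocks of the perturbation act in a triangular way.

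**What Is Removed.** The simplification comes from perturbing in $x$ alone, using the powers $T_d^p$, and fixing one sign at a time. These powers visibly vanish to distinct orders at every center of level $d$, so no independence of integrals has to be proved. Only signs are recorded, so different centers need not have the same displacement function, and no zero has to be located or shown to be simple. The unperturbed orbits never change, so limit cycles are produced only once, at the end.

Table 1 compares the ingredients. Among the recent proofs, the shortest route to the theorem that we know is Lundberg's cubic construction [10, Theorem 2]. The additional tools in [8, 9, 10] do, of course, yield stronger bounds than ours.

**Table 1.** Ingredients used in addition to basic facts about return maps.

| Proof | Order | Ingredients |
|---|---|---|
| [2], followed by [1] | $n^2\ln n$ | a sequence of fields linked by singular changes of variables, a bifurcation and persistence argument at each stage, a recurrence |
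| [7] | $n^2\ln n$ | slow-fast systems and canard cycles |
| [8] | $n^2\ln^2n$ | ranks of families of Abelian integrals, via the Borel transform and hypergeometric asymptotics |
| [9] | $n^{2.22}$ | a computer-assisted seed, an iteration, realization along a polycycle |
| [10, Theorem 2] | $n^3$ | a variable speed, a Blaschke product, Rouché's theorem, multiscale estimates for an implicit zero, the weighted argument principle, a Chebyshev substitution |
| This work | $n^2\ln n$ | (T1)–(T3), Green's formula, a successive choice of small coefficients |

## 5. Conclusions

This work proved the bound $H(n)=\Omega(n^2\ln n)$ for SNNs with polynomial self-connections from a single near-Hamiltonian system. The proof rests on two observations: (1) near a zero of $T_d$, terms of higher level cancel by symmetry, and (2) the lowest odd power of $T_d$ then decides the direction of drift. The same observations give the leading term $\frac12n^2\log_2n$.

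## Appendix

## A. Full Proof for Theorem 1

Fix $n\ge3$ and $k\ge1$ with $D=2^{k+1}\le n+1$. Let $W$ be a primitive of $P$, and define the energy $\mathcal H(x,y)=W(y)-T_D(x)$. Along solutions of Eq. (2),
$$\dot{\mathcal H}=P\,T_D'-T_D'\,(P-\epsilon F)=\epsilon F(x)\,\dot y. \tag{4}$$

A *center of level $d$* is a point $z=(a,b)$ with
$$T_d(a)=0,\qquad P(b)=0,\qquad P'(b)>0.$$
There are $d$ choices of $a$ and $m=\lceil n/2\rceil$ choices of $b$. No point has two levels, because $T_e(a)=T_{e/d}(0)\ne0$ for every level $e>d$.

By (T1), the pair $(X,y)$ with $X=T_d(x)$ is a coordinate system near $z$. By (T2),
$$\mathcal H=W(y)-T_{D/d}(X). \tag{5}$$
Since $4\mid D/d$, (T3) shows that $z$ is a nondegenerate minimum of $\mathcal H$. A small punctured neighborhood of $z$ is therefore filled by nested closed level curves of $\mathcal H$, which are periodic orbits for $\epsilon=0$. Fix pairwise disjoint neighborhoods of this kind for all centers, and call these curves *ovals*. They do not depend on $F$.

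For an oval $\gamma$, oriented by the unperturbed flow, put
$$M(F,\gamma)=\oint_\gamma F(x)\,\mathrm dy.$$

We need two lemmas. Both are local, and they use only that $P$ is analytic near $b$ with $P(b)=0<P'(b)$. The first is the classical Poincaré–Pontryagin criterion [12, Part II].

**Lemma 3.** *If $M(F,\cdot)$ has opposite signs on two ovals around the same center, then for all small $\epsilon>0$, Eq. (2) has a limit cycle in the open annulus between them.*

*Proof.* Parametrize the transversal segment $\{x=a,\ y>b\}$ near $z$ by the energy $h$, and let $\gamma_h$ be the oval of energy $h$. By continuity, $M(F,\gamma_h)$ has opposite signs at the ends of some closed interval $I$ lying strictly between the two given energies.

For small $\epsilon$, the return map $\Pi_\epsilon$ is defined, increasing, and analytic on a neighborhood of $I$. The orbit starting at $h\in I$ stays within $\mathcal O(\epsilon)$ of $\gamma_h$ until it returns. Integrating Eq. (4) along it gives, uniformly on $I$,
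$$\Pi_\epsilon(h)-h=\epsilon\,M(F,\gamma_h)+\mathcal O(\epsilon^2).$$
For small $\epsilon>0$, the left side has opposite signs at the ends of $I$. It thus has a zero, which is isolated by analyticity. The orbit through this zero is a limit cycle in the annulus. $\square$

**Lemma 4.** *Each center $z$ of level $d$ has a sign $\sigma_z=\pm1$ with the following property. Let $\Phi$ be a polynomial whose lowest term of odd degree is $cX^p$, with $c\neq0$. Then $\sigma_zM(\Phi\circ T_d,\gamma)$ has the sign of $c$ for all sufficiently small ovals $\gamma$ around $z$.*

*Proof.* Work in the coordinates $(X,y)$. Set $\sigma_z=1$ if the ovals run counterclockwise there, and $\sigma_z=-1$ otherwise. If $U$ is the region inside a small oval $\gamma$, Green's formula gives
$$\sigma_zM(\Phi\circ T_d,\gamma)=\iint_U\Phi'(X)\,\mathrm dX\,\mathrm dy.$$
By Eq. (5) and (T3), $U$ is symmetric under $X\mapsto-X$, so the odd part of $\Phi'$ integrates to zero. The even part of $\Phi'$ is $pcX^{p-1}\bigl(1+\mathcal O(X^2)\bigr)$. Since $p-1$ is even, this has the sign of $c$ for all small $X\ne0$. $\square$

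**Finishing the Proof of Theorem 1.** List the polynomials $T_d^p$ of Eq. (3) as $f_1,\dots,f_J$, by decreasing $d$ and, for equal $d$, by decreasing $p$. We choose coefficients $c_1,\dots,c_J$ in turn, and write $F_j=c_1f_1+\dots+c_jf_j$. At each step we also mark finitely many ovals, so that after step $j$,
$$(-1)^i\,\sigma_z\,M(F_j,\gamma)>0\quad\text{whenever $\gamma$ was marked around $z$ at a step $i\le j$.} \tag{6}$$

At step $j$, let $f_j=T_d^p$. Choose $c_j\ne0$ of sign $(-1)^j$, so small that Eq. (6) holds for the ovals already marked. This is possible because $M$ is linear in $F$ and only finitely many strict inequalities are involved.

Now express $F_j$ in terms of $X=T_d(x)$. Each earlier polynomial in the list is of one of two kinds:

- $T_e^q=T_{e/d}(X)^q$ with $e>d$, which is even in $X$;
- $X^q$ with $q>p$.

Hence $F_j$ is a polynomial in $X$ whose lowest term of odd degree is $c_jX^p$. By Lemma 4, around every center $z$ of level $d$ we can mark a new oval $\gamma$, inside those already marked there, with $(-1)^j\sigma_zM(F_j,\gamma)>0$. This establishes Eq. (6) for step $j$.

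Take $F=F_J$, and let $\ell_d\ge1$ be the number of positive odd $p$ with $dp\le n$. The terms of level $d$ are consecutive in the list. By Eq. (6), each of the $md$ centers of level $d$ is surrounded by $\ell_d$ nested ovals on which $M(F,\cdot)$ alternates in sign. The open annuli between consecutive marked ovals are pairwise disjoint and finite in number. For one small $\epsilon>0$, Lemma 3 thus gives at least $mS$ limit cycles, where
$$S=\sum_{\text{levels }d}d\,(\ell_d-1)\ \ge0.$$

It remains to estimate $S$. We have $2\ell_d+1>n/d$, and the $k$ levels sum to $2^k-1<n/2$. Therefore
$$S\ \ge\sum_{\text{levels }d}\frac{n-3d}{2}\ \ge\ \frac n2\,(k-2). \tag{7}$$
The largest admissible $k$ satisfies $2^{k+2}>n$, that is, $k>\log_2n-2$. Since $m\ge n/2$, the reduction in Section 3 gives
$$H(n)\ \ge\ mS\ \ge\ \frac{n^2}4\,(\log_2n-4). \qquad\square$$

## B. Full Proof for Corollary 2

Put $L=\log_2n$, and let $D=2^{k+1}$ be the largest power of two not exceeding $n/L$. Since $n\ge16$, we have $4\le D\le n$. Set $m=n+2-D$ and $P(y)=(y-1)\cdots(y-m)$. With $F$ of the form in Eq. (3), the system
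$$\dot x=P(y)-\epsilon F(x),\qquad \dot y=T_D'(x)\,P'(y) \tag{8}$$
has degree $n$.

Near any zero $b$ of $P$, use the analytic coordinate $v=\int_b^y\mathrm ds/P'(s)$, and write $P_b(v)=P(y(v))$. Then Eq. (8) becomes
$$\dot x=P_b(v)-\epsilon F(x),\qquad \dot v=T_D'(x),$$
with $P_b(0)=0$ and $P_b'(0)=P'(b)^2>0$. This is the local form required by Lemmas 3 and 4, so they now apply at all $m$ zeros of $P$. The choice of $F$ in Appendix A uses only these lemmas and the linearity of $M$ in $F$. It therefore gives at least $mS$ limit cycles of Eq. (8).

Finally, $m\ge n(1-1/L)$, and $D>n/(2L)$ gives $k>L-\log_2L-2$. By Eq. (7),
$$H(n)\ \ge\ \frac{n^2}{2}\Bigl(1-\frac1L\Bigr)(L-\log_2L-4)\ \ge\ \frac{n^2}{2}\,(L-\log_2L-5). \qquad\square$$
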